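# THE EVALUATION COST OF BOUNDED RELATIVE ERROR FOR CONVEX GAUSSIAN RARE-EVENT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional importance sampling estimates the Gaussian probability of a dilated convex set with bounded relative error when the constraints are $C^2$ near the dominating point. We determine how far this guarantee can be extended by any algorithm that knows the dominating point and evaluates the constraints and their derivatives pointwise. We assume that all constraints are active with positive multipliers and leave $d\ge2$ tangential directions. Among classes defined by a modulus of continuity of the gradients, bounded relative error at bounded cost is possible exactly in the Lipschitz case. For $\alpha$-Hölder gradients with $\alpha<1$, the optimal number of evaluations at distance $r\to\infty$ is $\frac{1-\alpha}{1+\alpha}\,d\log r$, up to universal factors. If the set is translated instead of dilated, the optimal number is of order $(d/q)\log r$ when the derivatives of orders $2$ to $q$ are bounded, and bounded cost is impossible even for $C^\infty$ constraints.

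## 1 INTRODUCTION

We study the cost of estimating the probability that a standard normal vector falls in a distant convex set. Ahn and Zheng (2023) linearize the constraints at the dominating point, that is, the point of the set nearest to the origin, and sample from the resulting polyhedron. Their conditional importance sampling (CIS) method has bounded relative error, so a fixed number of constraint evaluations gives a fixed accuracy however rare the event is. The idea has since been applied to distributionally robust simulation (Ahn et al. 2026).

The guarantee rests on two assumptions: the constraints are $C^2$ near the dominating point, and the event becomes rare by dilation. There are reasons to relax both. Convex constraints need not be $C^2$. Moreover, in the two experiments of Ahn and Zheng (2023), lowering the strike or the deadline translates the convex sets involved. One may hope that pilot runs, or the higher-order approximations suggested in that paper, would remove these restrictions.

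We show that no method based on pointwise evaluations can do so, and we find the optimal cost. Suppose that all constraints are active with positive multipliers, and let $d\ge2$ be the dimension of their common tangent space. Table 1 gives the number of evaluations needed for a fixed relative accuracy as the distance $r$ of the set grows.

Table 1: Optimal number of evaluations as $r\to\infty$. In rows 2 to 4, the upper and lower bounds differ by a universal factor.

| Regime | Constraints | Evaluations |
|---|---|---|
| Dilation | Lipschitz gradients | bounded |
| Dilation | gradients with modulus $\tau\log(1/\tau)$ near $0$ | $d\log\log r$ |
| Dilation | $\alpha$-Hölder gradients, $0<\alpha<1$ | $\frac{1-\alpha}{1+\alpha}\,d\log r$ |
| Translation | bounded derivatives of orders $2,\dots,q$ | $(d/q)\log r$ |
| Translation | $C^\infty$ with bounded Hessians | $\log r$ |

The lower bounds apply to all randomized adaptive algorithms, biased or not, even if an evaluation returns derivatives of every order. Each algorithm with too small a budget fails on a single set that does not change with $r$. This is needed because the definition of bounded relative error lets the bound depend on the set.

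For smooth boundaries, Li et al. (2026) and Wang et al. (2026) design samplers that use curvature and prove upper bounds on their errors. Lower bounds in importance sampling usually concern a given sampling distribution (Chatterjee and Diaconis 2018) or a given family, such as exponential tilting (Bai et al. 2023).

The work closest to ours is Chewi et al. (2024). They show that sampling from a strongly log-concave density with known mode and condition number $\kappa$ takes $\Omega(\log\kappa)$ queries in every dimension $d\ge2$. We borrow their device of smoothing a maximum of functions that have ever thinner conical zero sets and ever smaller slopes. From nonsmooth optimization we borrow the idea of taking a maximum over coordinates and inspecting its terms in decreasing order (Nemirovski and Yudin 1983; Braun et al. 2017).

These two ideas conflict, because after smoothing one query sees all coordinates that are nearly tied. Our main technical step is a construction in which each query nevertheless hits at most two hidden parameters on average. It raises the bound of Chewi et al. (2024) to $\Omega(d\log\kappa)$ once $\kappa$ exceeds a fixed power of $d$, and we show that this order is sharp as $\kappa\to\infty$. The dimension-dependent lower bounds for this class collected by Zhou and Suzuki (2026) never exceed order $d$.

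Section 2 sets up the model, and Sections 3 and 4 give the upper bounds. Section 5 constructs the hard functions, from which Section 6 derives the lower bounds. Section 7 treats log-concave sampling, and Section 8 discusses limitations.

## 2 PROBLEM FORMULATION

Let $n=s+d$ with $s\ge1$ and $d\ge2$, and let $X$ be standard normal in $\mathbb R^n$. We write $B$ for the closed Euclidean unit ball of the relevant space, $|\cdot|$ for the volume of a set, and $e_1$ for the first coordinate vector. The constraints $f=(f_1,\dots,f_m)$ and fixed vectors $a_1,\dots,a_m\in\mathbb R^s$ satisfy the following conditions.

- (B1) Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, with $f_i(e_1)=0$ and $\nabla f_i(e_1)=-(a_i,0)$.
- (B2) The $a_i$ span $\mathbb R^s$, and $\sum_i\eta_ia_i=e_1$ for some $\eta_1,\dots,\eta_m>0$.
- (B3) Some $v^\circ\in\mathbb R^s$ with $v^\circ_1=1$ satisfies $a_i^\top v^\circ>0$ for all $i$.

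This is the normalization of Ahn and Zheng (2023) when all multipliers are positive, and $s$ has the same meaning as there. A single constraint gives $s=1$ and $d=n-1$. The quantity to be estimated is

$$p_r=\mathsf P(X\in\mathscr E_r),\qquad \mathscr E_r=\{x \mid f_i(e_1+(x-re_1)/\lambda)\le0\text{ for all } i\}.$$

Here $\lambda=r$ in the *dilation regime*, which is theirs, and $\lambda=1$ in the *translation regime*. In both, the dominating point is $re_1$.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We consider three kinds of classes of constraints satisfying (B1).

- $\mathscr F_\omega$ consists of those with $\|\nabla f_i(x)-\nabla f_i(y)\|\le\omega(\|x-y\|)$ for all $i,x,y$.
- For an integer $q\ge2$, $\mathscr G_q$ consists of the $C^q$ constraints whose derivatives of orders $2,\dots,q$ have operator norm at most $1$ everywhere.
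- $\mathscr G_\infty$ consists of the $C^\infty$ members of $\mathscr G_2$.

We study $\mathscr F_\omega$ under dilation, and $\mathscr G_q$ and $\mathscr G_\infty$ under translation. In the latter case we set $\omega(\tau)=\tau$. Define $\tau=\tau(r)$ and $R=R(r)$ by

$$\tau\,\omega(\tau)=\frac1{r\lambda},\qquad R=\frac1{\lambda\tau}. \tag{1}$$

Then $\tau\to0$ as $r\to\infty$. Under translation, $R=\sqrt r$. Under dilation,

$$R/r=\omega(\tau),\qquad R^2=\omega(\tau)/\tau. \tag{2}$$

In that regime $R$ is nondecreasing in $r$, and it is bounded exactly when $\omega(\tau)=O(\tau)$ as $\tau\to0$. For $\omega(\tau)=\tau^\alpha$ we have $R=r^{(1-\alpha)/(1+\alpha)}$. If $\omega(\tau)=\tau\log(1/\tau)$ near $0$, then $R$ is of order $\sqrt{\log r}$.

An algorithm knows $r$, the class, and the vectors $a_i$. It learns about $f$ through *evaluations*. Each evaluation returns the values and all existing derivatives of $f_1,\dots,f_m$ at one point. Points may be chosen randomly and adaptively, and other computation is free. The algorithm has *budget* $N(r)$ if it never makes more than $N(r)$ evaluations.

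**Definition 1** An algorithm is *strongly efficient* on a class if, for every fixed $f$ in the class, its output $Z_r$ is unbiased and both $\mathrm{Var}(Z_r)/p_r^2$ and the expected number of evaluations stay bounded as $r\to\infty$. It is *reliable* on the class if, for every fixed $f$ in the class,

$$\liminf_{r\to\infty}\mathsf P(p_r/2\le Z_r\le2p_r)\ge2/3.$$

Neither notion requires uniformity in $f$. Unless stated otherwise, $c$ and $C$ denote positive constants that may depend on $n$, the class, and the data in (B2) and (B3), but not on $r$ or $f$.

## 3 CONDITIONAL IMPORTANCE SAMPLING UNDER LIPSCHITZ GRADIENTS

Write $x=re_1+(v/r,z)$ with $v\in\mathbb R^s$ and $z\in\mathbb R^d$, and let $D$ be the set $\mathscr E_r$ in these coordinates. Then

$$p_r=\gamma_r\int_Dw,\qquad \gamma_r=(2\pi)^{-n/2}r^{-s}e^{-r^2/2},\qquad w(v,z)=e^{-v_1-\|v\|^2/(2r^2)-\|z\|^2/2}. \tag{3}$$

The set $D$ is convex and contains the origin. It lies in $\mathscr C\times\mathbb R^d$, where $\mathscr C=\{v\mid a_i^\top v\ge0\text{ for all }i\}$. By (B2), $v_1>0$ on $\mathscr C\setminus\{0\}$, so $\|v\|\le Cv_1$ on $\mathscr C$.

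The probability is governed by one cross section of $D$, namely

$$K=\{z\in B\mid F_i(z)\le0\text{ for all }i\},\qquad F_i(z)=f_i\big(e_1+(v^\circ/(r\lambda),\,z/\lambda)\big).$$

For integers $k\ge1$, put $\mathscr C_k=\{v\in\mathscr C\mid v_1\le k\}$ and $D_k=\{(v,z)\in D\mid k-1\le v_1+\|z\|<k\}$. The sets $D_k$ partition $D$, and $w\le e^{3/2-k}$ on $D_k$.

**Lemma 1** In either regime there are constants $c,A>0$ such that, for all large $r$ and all $f\in\mathscr F_\omega$,

$$(c/R)B\subseteq K,\qquad D_k\subseteq\mathscr C_k\times AkK\ \text{ for all }k,\qquad p_r\ge c\gamma_r|K|.$$

*Proof of Lemma 1.* Choose $\beta\in(0,1)$ such that $a_i^\top v\ge\beta$ for all $i$ and all $v$ in $\mathscr U=(v^\circ+\beta B)\cup(2v^\circ+\beta B)$. Let $v\in\mathscr U$, $\|z\|\le\beta/(2R)$, and $h=(v/(r\lambda),z/\lambda)$. By (1), $\|h\|\le\|v\|\tau\omega(\tau)+\beta\tau/2\le\beta\tau$ for large $r$. Hence

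$$f_i(e_1+h)\le-\frac{\beta}{r\lambda}+\|h\|\,\omega(\|h\|)\le0,$$

so $(v,z)\in D$. As $R$ is bounded away from zero, the first claim follows.

Next let $(v,z)\in D_k$ and $t=\max\{1,\|v\|/\beta,\|z\|\}$, so that $t\le Ck$. Both $(v/t,z/t)$ and $(2v^\circ-v/t,0)$ lie in $D$. So does their midpoint $(v^\circ,z/(2t))$. Thus $z\in2tK$, which gives the second claim.

Finally, taking midpoints of $(v^\circ+\beta B)\times\{0\}$ and $\{v^\circ\}\times K$ shows that $D$ contains $(v^\circ+\beta B/2)\times K/2$. On this set $w\ge c$, which gives the third claim. □

**Theorem 1** In the dilation regime, the CIS estimator has relative variance $O(R^d)$ on $\mathscr F_\omega$. In particular, it is strongly efficient if $\omega(\tau)=O(\tau)$.

*Proof of Theorem 1.* In our coordinates, CIS draws $v_1$ from the standard exponential distribution, $(v_2,\dots,v_s)$ uniformly from the corresponding section of $\mathscr C$, and $z$ from the standard normal distribution. Its density $\pi$ therefore satisfies $w/\pi\le Cv_1^{s-1}$ on $D$. By Lemma 1, the second moment of the estimator $\gamma_r\mathbb 1_Dw/\pi$ is at most

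$$C\gamma_r^2\sum_{k\ge1}k^{s-1}e^{-k}|\mathscr C_k|\,|AkK|\le C\gamma_r^2|K|\le Cp_r^2/|K|\le CR^dp_r^2.\qquad\square$$

## 4 ADAPTIVE IMPORTANCE SAMPLING FOR CONVEX EVENT SETS

When $R$ is large, $K$ can be a thin needle pointing in an unknown direction. Algorithm 1 first encloses $K$ in a body of comparable volume and then samples from dilates of that body. The first stage is a randomized variant of the center-of-gravity method (Levin 1965; Newman 1965; Bertsimas and Vempala 2004).

---

**Algorithm 1** Importance Sampling with Cutting Planes

**Input:** a convex body $P$ with $K\subseteq P\subseteq B$, a number $\Gamma\ge|P|/|K|$, and a sample size $N_0$.

1. Repeat $\lceil15\log\Gamma\rceil$ times:
   - Let $\bar z$ be the centroid of $P$. Draw $y$ uniformly from $P$ and set $z=(d\bar z+y)/(d+1)$.
   - If $F_i(z)>0$ for some $i$, replace $P$ by $\{z'\in P\mid\nabla F_i(z)^\top(z'-z)\le0\}$.
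2. Repeat $N_0$ times:
   - Draw $k\ge1$ with probability $2^{-k}$, and draw $(v,z)$ uniformly from $\mathscr C_k\times AkP$.
   - Record $Z=\gamma_r2^k|\mathscr C_k|\,|AkP|\,w(v,z)\,\mathbb 1_{D_k}(v,z)$.
3. Return the average of the recorded values.

---

**Theorem 2** Let $\varepsilon\in(0,1]$. For all large $r$ and suitable inputs, Algorithm 1 is unbiased, has relative variance at most $\varepsilon^2$, and uses at most

- (a) $15d\log R+C\varepsilon^{-2}$ evaluations on $\mathscr F_\omega$ under dilation;
- (b) $15(d/q)\log r+C\varepsilon^{-2}$ evaluations on $\mathscr G_q$ under translation, for $2\le q<\infty$.

*Proof of Theorem 2.* By convexity, $\nabla F_i(z)^\top(z'-z)<0$ whenever $F_i(z)>0$ and $z'\in K$. Every cut therefore has a nonzero normal and keeps $K$ inside $P$.

Grünbaum (1960) shows that a halfspace whose boundary passes through the centroid of a convex body contains at least a fraction $1/e$ of its volume. The map $z'\mapsto(dz'+y)/(d+1)$ sends $\{z'\in P\mid\nabla F_i(z)^\top(z'-\bar z)>0\}$ into the part of $P$ that is cut off. Each cut thus removes at least a fraction $(d/(d+1))^d/e\ge e^{-2}$ of the volume.

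Let $b=2(d+1)^d|K|$. The point $z$ is uniform on a set of volume $|P|/(d+1)^d$. Hence a cut occurs with probability at least $1/2$ as long as $|P|>b$. Each step therefore multiplies $\mathsf E\big[|P|\,\mathbb 1\{|P|>b\}\big]$ by at most $1-e^{-2}/2\le e^{-1/15}$. At the end of the first stage,

$$\mathsf E|P|\le\big(1+2(d+1)^d\big)|K|. \tag{4}$$

Lemma 1 gives $D_k\subseteq\mathscr C_k\times AkP$, so $\mathsf E[Z\mid P]=p_r$. It also gives

$$\mathsf E[Z^2\mid P]=\gamma_r^2\sum_k2^k|\mathscr C_k|\,|AkP|\int_{D_k}w^2\le C\gamma_r^2|P|\,|K|\sum_k2^kk^{2n}e^{-2k}\le Cp_r^2\frac{|P|}{|K|}.$$

By (4), the output has relative variance at most $C/N_0$. Part (a) follows on taking $P=B$ and $\Gamma=(R/c)^d$.

For part (b), one evaluation gives the Taylor polynomials $T_i$ of degree $q-1$ of the $F_i$ at $0$. With $\beta$ as in Lemma 1, put $\delta=\beta/(4r)$ and $\rho=\delta^{1/q}$. For large $r$ we have $F_i(0)\le-2\delta$, and $|F_i-T_i|\le\delta$ on $\rho B$. Consider the known set

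$$\widetilde K=\{z\in\rho B\mid T_i(z)\le\delta\text{ for all }i\}.$$

It contains $K\cap\rho B$, and hence $\rho K$. For $z\in\widetilde K$ we have $F_i(z)\le2\delta$, so $F_i(z/2)\le0$ by convexity. Thus $\widetilde K\subseteq2K$. The body $P=B\cap\rho^{-1}\mathrm{conv}(\widetilde K)$ therefore satisfies $K\subseteq P\subseteq(2/\rho)K$, and we may take $\Gamma=(2/\rho)^d$. □

## 5 INDISTINGUISHABLE CONVEX FUNCTIONS

The lower bounds rest on two convex functions. The first vanishes on a long, thin cone, and in the second this cone is cut short. To tell them apart, an algorithm must learn about $\log S$ digits of each of the $d-1$ slopes of the cone's axis, where $S$ is the length scale of the cone.

**Proposition 1** There is a universal constant $C_0$ such that, for all $d\ge2$, $\Lambda\ge1$ and $S\ge(\Lambda d)^{C_0}$, there is a finitely supported random pair $(V_0,V_1)$ of nonnegative convex $C^\infty$ functions on $\mathbb R^d$ with the following properties.

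- (i) Each $V_\sigma$ vanishes on $B$ and satisfies $\|\nabla V_\sigma\|\le3$ and $\|\nabla^2V_\sigma\|\le C_0d$. Each higher derivative is bounded in terms of its order and $d$ alone.
- (ii) $|\{u\in SB\mid V_0(u)=0\}|\ge\Lambda^d\int e^{-V_1}$.
- (iii) Suppose a randomized algorithm makes at most $(d\log S)/450$ adaptive queries, each returning the value and all derivatives at a point. When run with the same random seed on $V_0$ and on $V_1$, it gives the same output with probability at least $4/5$.

*Proof of Proposition 1.* **Construction.** Put $\ell=d-1$, $M=4\ell$, $L=128M$, and $\theta_j=40^{-j}$. Let $J$ be the largest integer with $24\Lambda\sqrt d\,L\,80^J\le S$. Since $\log80<4.5$, a large enough $C_0$ ensures that $J\ge100$ and $J\ge(\log S)/4.5$.

Let $\xi_{ij}$, for $1\le i\le\ell$ and $1\le j\le J$, be independent and uniform on $\{1/M,2/M,\dots,1\}$. We call them *digits*. Set $b_{i0}=0$ and $b_{ij}=b_{i,j-1}+\theta_{j-1}\xi_{ij}$. For $u=(u_0,u_1,\dots,u_\ell)$ and $0\le j\le J$, define

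$$\psi_{ij}(u)=|u_i-b_{ij}u_0|-2\theta_ju_0,\qquad\varphi_{ij}=2^{-j}\psi_{ij},\qquad\varphi_*(u)=80^{-J}u_0.$$

Let $\chi$ be the product of $d$ copies of a fixed smooth even probability density supported in $[-1,1]$. Set

$$G_0=\max_{i,j}\varphi_{ij},\qquad G_1=\max\{G_0,\varphi_*\},\qquad V_\sigma=\chi*(G_\sigma-L)^+.$$

For $j<j'$ we have $0\le b_{ij'}-b_{ij}\le2(\theta_j-\theta_{j'})$. In particular, $b_{ij}+2\theta_j\le2$. All the functions $\varphi_{ij}$ and $\varphi_*$ are therefore convex, positively homogeneous, and $3$-Lipschitz in the maximum norm. Property (i) follows by placing all derivatives but one on $\chi$.

The same bound on the slopes gives, for $j<j'$,

$$\psi_{ij'}\le\psi_{ij}+4\theta_ju_0^+,\qquad\text{and}\qquad\psi_{ij}\le\psi_{ij'}\ \text{ if }u_0\ge0. \tag{5}$$

Write $\mu_j=80^{-j}u_0^+$. By (5), $\varphi_{ij'}\le\frac12(\varphi_{ij}+4\mu_j)^+$ for $j'>j$. Also $\varphi_*\le\mu_j$. Consequently, for every $h>0$ and whatever the later digits are,

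$$\varphi_{ij}(u)\le h\ \text{ and }\ 8\mu_j\le h\quad\Longrightarrow\quad\varphi_*(u)\le\tfrac34h\ \text{ and }\ \varphi_{ij'}(u)\le\tfrac34h\ \text{ for all }j'>j. \tag{6}$$

**Volumes.** Let $Y=S/(2\sqrt d)$, and consider the cone

$$\{u\mid0\le u_0\le Y,\ |u_i-b_{iJ}u_0|\le2\theta_Ju_0\text{ for all }i\}.$$

It lies in $SB$ and has volume $(4\theta_J)^\ell Y^d/d\ge\theta_J^\ell Y^d$. On it $G_0\le0$ by (5), and hence $V_0=0$.

If $G_1(u)\le h$ with $h>0$, then $-80^Jh/2\le u_0\le80^Jh$ and $|u_i-b_{iJ}u_0|\le3\cdot2^Jh$ for all $i$. Therefore

$$|\{G_1\le h\}|\le\theta_J^\ell\,(6\cdot80^Jh)^d. \tag{7}$$

Jensen's inequality gives $V_1\ge(G_1-L)^+$. Minkowski's inequality gives $\int_0^\infty(L+h)^de^{-h}\,dh\le(L+d)^d\le(2L)^d$. Hence

$$\int e^{-V_1}\le\int_0^\infty e^{-h}\,|\{G_1\le L+h\}|\,dh\le\Omega,\qquad\text{where }\ \Omega=\theta_J^\ell\,(12L\,80^J)^d.$$

By the choice of $J$, the cone has volume at least $\Lambda^d\Omega$. This proves (ii).

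**Answering queries.** We answer the queries by disclosing digits gradually, in increasing order of $j$ for each $i$. A coordinate $i$ is *unfinished* if some of its digits are undisclosed. Its first undisclosed digit is then called *current*, and it carries a list of *candidates*, initially all $M$ values.

A *test* asks whether a current digit equals one of its candidates. If it does, the test is a *hit* and the digit is disclosed. Otherwise the candidate is deleted. Once only $M/2$ candidates remain, the digit is disclosed without a hit. Given the past, the undisclosed digits are independent, and each current digit is uniform on its more than $M/2$ candidates. Thus a test is a hit with conditional probability at most $2/M$.

Call $\varphi_{ij}$ disclosed if $\xi_{i1},\dots,\xi_{ij}$ are disclosed. In particular, every $\varphi_{i0}$ is disclosed from the start. For a query $u$, let $H$ be the maximum of $L$ and the values at $u$ of the disclosed functions, updated after each disclosure. The *score* of a candidate for the current digit $\xi_{ij}$ is the value that $\varphi_{ij}(u)$ would have if the candidate were correct. We apply the following rule:

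> While some candidate has score at least $H-7$, test a candidate with the highest score.

Note that $\frac34H<H-7$. If $u_0\le0$, then (6) with $j=0$ and $h=H$ shows that no test is made, and that $\varphi_*$ and all undisclosed functions are below $H-7$ at $u$.

Now let $u_0>0$. The candidates for a current digit $\xi_{ij}$ span an interval of length at least $1/2$. One of them therefore gives $|u_i-b_{ij}u_0|\ge\theta_{j-1}u_0/4=10\theta_ju_0$. In other words,

$$\text{every current digit }\xi_{ij}\text{ has a candidate with score at least }8\mu_j. \tag{8}$$

When the rule stops, every current digit $\xi_{ij}$ thus satisfies $\varphi_{ij}(u)<H-7$ and $8\mu_j<H$. By (6), all undisclosed functions are below $H-7$ at $u$. So is $\varphi_*$, provided that some coordinate is unfinished.

Each function changes by at most $7/2$ on the cube of radius $7/6$ around $u$. On that cube, $(G_\sigma-L)^+$ is then determined by the disclosed functions and does not depend on $\sigma$. The same holds for $V_\sigma$ near $u$. Hence, as long as some coordinate remains unfinished, the disclosed digits determine the correct answer, and it is the same for $\sigma=0$ and $\sigma=1$.

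**Counting hits.** We claim that a query causes at most two hits in conditional expectation. We may assume $u_0>0$.

Suppose that a test with score $h$ leads to the disclosure of $\xi_{ij}$, with or without a hit. Since $h$ was the highest score, we have $\varphi_{ij}(u)\le h$, and $8\mu_j\le h$ by (8). By (6), the new candidates have scores at most $\frac34h$. In particular, the tested scores never increase during a query.

Let $h_*\ge L-7$ be the score of the first hit, if there is one. Afterwards $H\ge h_*$, so all later tests have scores in $[h_*-7,h_*]$. Candidates created from then on have scores at most $\frac34h_*<h_*-7$. The later tests therefore involve at most $\ell$ digits.

If a candidate for $\xi_{ij}$ is tested, its score exceeds $\frac34H$, while $\varphi_{i,j-1}(u)\le H$. Then (6) forces $8\mu_{j-1}>H\ge L$. As a function of the candidate, the score has two linear branches. On each branch, adjacent grid values have scores that differ by

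$$2^{-j}\theta_{j-1}u_0/M=\mu_{j-1}/(2M)\ge L/(16M)=8.$$

So each of these digits has at most two candidates with scores in $[h_*-7,h_*]$. At most $2\ell$ tests follow the first hit, and the expected number of hits is at most $1+2\ell\cdot2/M=2$.

**Conclusion.** After the last query, continue testing in any order until all digits are disclosed. Fix a set $I$ of digits, and let $t_e$ be the number of tests made so far on digit $e$. The process

$$\mathbb 1\{\text{no digit in }I\text{ has been hit}\}\prod_{e\in I}\frac M{M-t_e}$$

is a martingale, so the probability that no digit in $I$ is ever hit equals $2^{-\#I}$. The total number of hits is thus binomial with parameters $\ell J$ and $1/2$.

The number $N$ of queries satisfies $N\le(d\log S)/450\le\ell J/50$. If these queries disclose all digits, then either the total number of hits is at most $\ell J/4$, or the queries cause more than $\ell J/4$ hits. By the inequalities of Chebyshev and Markov, this has probability at most

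$$\frac4{\ell J}+\frac{8N}{\ell J}\le\frac15.$$

Otherwise the two runs receive identical answers, which proves (iii). □

## 6 LOWER BOUNDS FOR CONVEX EVENT SETS

We now place infinitely many copies of this construction on the boundary of one convex set. The copies live at widely separated scales, as in the classical gliding hump argument.

**Theorem 3** Assume (B1) to (B3) and $d\ge2$, and consider an algorithm with budget $N(r)$.

- (a) If $\omega(\tau)/\tau\to\infty$ as $\tau\to0$ and the algorithm is reliable on $\mathscr F_\omega$ under dilation, then $N(r)>(d\log R)/500$ for all large $r$.
- (b) If it is reliable on $\mathscr G_q$ under translation, with $2\le q<\infty$, then $N(r)>(d\log r)/(500q)$ for all large $r$.
- (c) If it is reliable on $\mathscr G_\infty$ under translation, then $\liminf_{r\to\infty}N(r)/\log r>0$.

*Proof of Theorem 3.* For a nonnegative convex $C^1$ function $g$ on $\mathbb R^d$ with $g(0)=0$, define

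$$f_i(e_1+(x',y))=(a_i^\top v^\circ)\,g(y)-a_i^\top x',\qquad x'\in\mathbb R^s,\ y\in\mathbb R^d.$$

These constraints satisfy (B1). With $W(z)=r\lambda\,g(z/\lambda)$, we have $D=\{(v,z)\mid v-W(z)v^\circ\in\mathscr C\}$. Substituting $v=v'+W(z)v^\circ$ in (3) gives, for $r\ge1$,

$$c_2\gamma_r\,|\{z\in B\mid W(z)\le1\}|\ \le\ p_r\ \le\ C_2\gamma_r\int e^{-W}, \tag{9}$$

where $c_2,C_2>0$ do not depend on $g$ or $r$. Fix $\Lambda\ge1$ with $c_2\Lambda^d>4C_2$.

**Choice of scales.** Suppose that the relevant conclusion fails. We choose $r_1<r_2<\cdots$ inductively, and use the subscript $\nu$ for quantities evaluated at $r_\nu$.

- In case (a), put $Q_\nu=S_\nu=c_1R_\nu$, where $c_1\in(0,1)$ is a small constant fixed below.
- In cases (b) and (c), put $Q_\nu=r_\nu^{0.99/q_\nu}$ and $S_\nu=r_\nu^{0.98/q_\nu}$. Here $q_\nu=q$ in case (b) and $q_\nu=\nu+1$ in case (c).

Because the conclusion fails, at every stage there are arbitrarily large choices of $r_\nu$ with $S_\nu\ge(\Lambda d)^{C_0}$ and $N(r_\nu)\le(d\log S_\nu)/450$.

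Independently for each $\nu$, draw a pair $(V_0^\nu,V_1^\nu)$ from Proposition 1 with $S=S_\nu$, together with a fair bit $\sigma_\nu$. Set

$$g=\sum_{\nu\ge1}g_\nu,\qquad g_\nu(y)=(r_\nu\lambda_\nu)^{-1}\,V^\nu_{\sigma_\nu}(\lambda_\nu Q_\nu y).$$

The function $g_\nu$ vanishes for $\|y\|\le1/(\lambda_\nu Q_\nu)$, and $\|\nabla g_\nu\|\le3Q_\nu/r_\nu$. At each stage, both $S_\nu/(\lambda_\nu Q_\nu)$ and $Q_\nu/r_\nu$ tend to zero as $r_\nu$ grows. We can thus choose the $r_\nu$ deterministically so that, for every $\nu$,

$$\frac{S_\nu}{\lambda_\nu Q_\nu}\le\min_{\nu'<\nu}\frac1{\lambda_{\nu'}Q_{\nu'}},\qquad r_\nu\sum_{\nu'>\nu}\frac{3Q_{\nu'}}{r_{\nu'}}\le1. \tag{10}$$

Then $g$ is nonnegative, convex and $C^1$, with $g(0)=0$.

**Smoothness.** In case (a), we also require $\omega(\tau_{\nu+1})\le\omega(\tau_\nu)/2$ and $R_{\nu+1}^2\ge2R_\nu^2$. By (2) and Proposition 1(i),

$$\|\nabla g_\nu\|\le3c_1\omega(\tau_\nu),\qquad\|\nabla^2g_\nu\|\le C_0d\,c_1\,\omega(\tau_\nu)/\tau_\nu.$$

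For $\|y-y'\|=\delta>0$, it follows that

$$\|\nabla g(y)-\nabla g(y')\|\le Cc_1\Big(\sum_{\tau_\nu\le\delta}\omega(\tau_\nu)+\delta\sum_{\tau_\nu>\delta}\frac{\omega(\tau_\nu)}{\tau_\nu}\Big)\le4Cc_1\,\omega(\delta).$$

Indeed, each sum is at most twice its largest term, and $\omega(\tau)/\tau$ is nonincreasing. The constant $C$ does not depend on the scales, so $f\in\mathscr F_\omega$ if $c_1$ is small enough.

In cases (b) and (c), the derivative of $g_\nu$ of any order $j$ with $2\le j\le q_\nu$ is $O(Q_\nu^j/r_\nu)=O(r_\nu^{-0.01})$. We take $r_\nu$ so large that these derivatives are at most $2^{-\nu}/\max_ia_i^\top v^\circ$. Then $f\in\mathscr G_q$ in case (b), and $f\in\mathscr G_\infty$ in case (c).

**Failure at each scale.** Take $r=r_\nu$, and condition on all $g_{\nu'}$ with $\nu'\ne\nu$. We have $W(z)\ge V^\nu_{\sigma_\nu}(Q_\nu z)$ everywhere. On the ball $(S_\nu/Q_\nu)B\subseteq B$, (10) shows that the earlier terms of $W$ vanish and the later terms add up to at most $1$.

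By (9) and Proposition 1(ii), the value of $p_r$ for $\sigma_\nu=0$ is therefore more than four times its value for $\sigma_\nu=1$. No output is within a factor of two of both.

Under the conditioning, an evaluation of $f$ can be simulated by one query to $V^\nu_{\sigma_\nu}$. Let $\epsilon_\nu(f)$ be the probability that the output on $f$ lies outside $[p_r/2,2p_r]$ at $r=r_\nu$. Proposition 1(iii) yields $\mathsf E[\epsilon_\nu(f)]\ge\frac12\cdot\frac45$ for every $\nu$. The reverse Fatou lemma then gives

$$\mathsf E\Big[\limsup_{\nu\to\infty}\epsilon_\nu(f)\Big]\ge\frac25.$$

Some fixed realization $f$ thus has $\limsup_\nu\epsilon_\nu(f)\ge2/5>1/3$, which contradicts reliability. □

Theorem 2 and Chebyshev's inequality provide reliable algorithms with matching budgets. Together with Theorem 1, this establishes Table 1. Bounded cost is also ruled out when the bound is allowed to depend on the set.

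**Corollary 1** Assume (B1) to (B3) and $d\ge2$. Under dilation, a strongly efficient algorithm on $\mathscr F_\omega$ exists if and only if $\omega(\tau)=O(\tau)$ as $\tau\to0$, and in that case CIS is one. Under translation, no algorithm is strongly efficient on $\mathscr G_\infty$.

*Proof of Corollary 1.* Sufficiency is Theorem 1. Conversely, take a strongly efficient algorithm and any $N(r)\to\infty$. Average $\lfloor\sqrt{N(r)}\rfloor$ independent runs, and abort if the budget $N(r)$ is exhausted. For each fixed $f$, the probability of aborting tends to zero by Markov's inequality. The average divided by $p_r$ tends to $1$ in probability by Chebyshev's inequality. We obtain a reliable algorithm whose budget grows arbitrarily slowly, contrary to Theorem 3. □

The examples in the translation regime have zero Hessian at the dominating point. They therefore do not conflict with guarantees that rely on positive curvature.

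## 7 APPLICATION TO LOG-CONCAVE SAMPLING

Consider $C^\infty$ potentials $U$ on $\mathbb R^d$ with $U(0)=0$, $\nabla U(0)=0$, and $I\preceq\nabla^2U\preceq\kappa I$. A query returns the value and all derivatives of $U$ at a point. We consider two tasks:

- sampling from the density proportional to $e^{-U}$ within total variation distance $1/3$;
- estimating $\int e^{-U}$ within a factor of two with probability at least $2/3$.

**Theorem 4** There is a universal constant $C_1$ such that, for $d\ge2$ and $\kappa\ge d^{C_1}$, each task requires more than $(d\log\kappa)/1000$ queries in the worst case. Each can be solved with $8d\log\kappa+C_d$ queries of values and gradients, where $C_d$ depends only on $d$.

*Proof of Theorem 4.* Apply Proposition 1 with $\Lambda=20$ and $S^2=(\kappa-1)/(C_0d)$. If $C_1$ is large, this is allowed and $\log S\ge0.45\log\kappa$. The potentials $U_\sigma(z)=V_\sigma(Sz)+\|z\|^2/2$ are admissible. By (ii), their integrals differ by a factor of at least $400e^{-1/2}>4$. By (iii), an estimator within the stated budget fails with average probability at least $2/5$.

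For sampling, let $\pi_\sigma$ be the target distribution in the variable $u=Sz$, and let $\mathscr A=\{G_1\le2L\}$. By (7), $|\mathscr A|\le\Omega$. Comparing with the cone on which $V_0$ vanishes gives

$$\pi_0(\mathscr A)\le e^{1/2}\Lambda^{-d}<0.01.$$

On $\mathscr A$ we have $|u_0|\le2L\,80^J$ and $|u_i|\le2L+2|u_0|$, so $\mathscr A\subseteq SB$. Moreover, $V_1=0$ on $\mathscr A/4$. Split the complement of $\mathscr A$ into the layers $\{jL<G_1\le(j+1)L\}$, $j\ge2$. The homogeneity of $G_1$ and the bound $L\ge256d$ give

$$\pi_1(\mathscr A^c)\le e^{1/2}\sum_{j\ge2}(2j+2)^de^{-(j-1)L}<0.01.$$

For a valid sampler, the probabilities of landing in $\mathscr A$ under $\sigma=0$ and $\sigma=1$ thus differ by at least $0.98-2/3>1/5$. Within the stated budget, this contradicts (iii).

For the upper bound, the set $K=\{U\le1\}$ lies between $\sqrt{2/\kappa}\,B$ and $\sqrt2B$. Run the first stage of Algorithm 1 with the constraint $U-1$, the body $P=\sqrt2B$, and $\Gamma=\kappa^{d/2}$. The proof of (4) applies unchanged.

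Let $\|\cdot\|_P$ be the gauge of the final body. Convexity gives $e^{-U(z)}\le e^{1-\|z\|_P}$. This envelope has the known integral $e\,d!\,|P|$, whereas $\int e^{-U}\ge|K|/e$. By (4) and Markov's inequality, with probability at least $0.9$ rejection sampling from the envelope has an acceptance rate bounded below in terms of $d$. A number of further queries depending only on $d$ then suffices both to sample and to estimate that rate. □

## 8 CONCLUSION

In the setting studied here, conditional importance sampling is strongly efficient on every class $\mathscr F_\omega$ on which any evaluation-based method is. Beyond Lipschitz gradients, the optimal cost is of order $d\log R$. Under translation, bounded derivatives up to order $q$ reduce the cost by a factor of order $q$, but never to a constant.

Several questions remain. First, we have not treated zero multipliers or the case $d=1$, for which the results of Chewi et al. (2022) suggest a cost of order $\log\log R$. Second, the lower bounds concern pointwise access and do not restrict methods that exploit an explicit formula for the constraints. Third, Algorithm 1 serves to show that the bounds are sharp. Our bound on its additive cost grows faster than exponentially in $d$, and we have not tested it numerically.

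## REFERENCES

Ahn, D., H. Chen, and L. Zheng. 2026. "Wasserstein Distributionally Robust Rare-Event Simulation". arXiv:2601.01642.

Ahn, D., and L. Zheng. 2023. "Conditional Importance Sampling for Convex Rare-Event Sets". In *Proceedings of the 2023 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Bai, Y., A. B. Dieker, and H. Lam. 2023. "Curse of Dimensionality in Rare-Event Simulation". In *Proceedings of the 2023 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Bertsimas, D., and S. Vempala. 2004. "Solving Convex Programs by Random Walks". *Journal of the ACM* 51(4):540–556.

Braun, G., C. Guzmán, and S. Pokutta. 2017. "Lower Bounds on the Oracle Complexity of Nonsmooth Convex Optimization via Information Theory". *IEEE Transactions on Information Theory* 63(7):4709–4724.

Chatterjee, S., and P. Diaconis. 2018. "The Sample Size Required in Importance Sampling". *The Annals of Applied Probability* 28(2):1099–1135.

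Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. 2024. "Query Lower Bounds for Log-Concave Sampling". *Journal of the ACM* 71(4). arXiv:2304.02599.

Chewi, S., P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. 2022. "The Query Complexity of Sampling from Strongly Log-Concave Distributions in One Dimension". In *Proceedings of the 35th Conference on Learning Theory*. arXiv:2105.14163.

Grünbaum, B. 1960. "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes". *Pacific Journal of Mathematics* 10(4):1257–1261.

Levin, A. Y. 1965. "On an Algorithm for the Minimization of Convex Functions". *Soviet Mathematics Doklady* 6:286–290.

Li, M., H. Reimann, T. Schorlepp, and G. Stadler. 2026. "Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events". arXiv:2610.27434.

Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. New York: John Wiley & Sons.

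Newman, D. J. 1965. "Location of the Maximum on Unimodal Surfaces". *Journal of the ACM* 12(3):395–398.

Wang, Q., A. Katsevich, and S. Tong. 2026. "Geometry-Informed Importance Sampling for Rare Events". arXiv:2610.27442.

Zhou, H., and T. Suzuki. 2026. "Towards the Query Complexity of Sampling under Strong Log-Concavity and Log-Sobolev Inequalities". arXiv:2611.05813.
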